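# Pure Multiplicative Weight Noise Injection Almost Never Converges for ReLU MLPs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sum, Leung and Ho observed in simulations that, when a multilayer perceptron (MLP) is trained with multiplicative weight noise and no weight decay, the error settles but the weights do not. We prove that for rectified linear (ReLU) hidden nodes, nonconvergence is the rule. Consider one hidden layer, $n$ inputs and at least $5n+1$ samples. For every noise variance and almost every data set, the mean update has no stationary point that computes a nonzero function, at any width. Hence, for any bounded step sizes with infinite sum, the probability of converging to a nonzero network is zero. If the steps are also square-summable and the node functions converge, not all to zero, then the weights diverge exactly like the square root of the accumulated step size. For small noise this happens with high probability near every smooth nondegenerate minimum of the training error. With a small weight decay constant $\alpha$, every nonzero limit has norm of order $\alpha^{-1/2}$. Arbitrary widths are handled by a transcendence argument for the Gaussian distribution function.

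## I. INTRODUCTION

Murray and Edwards [1] proposed to make an MLP fault tolerant by multiplying its weights by random factors at every training step. The gradient is computed at the noisy weights and applied to the clean ones. Injection of weight-dependent noise is now also used to prepare networks for analog hardware [2]. The basic theoretical question is whether this training converges, and to what.

Ho, Leung and Sum proved convergence for radial basis function networks, which are linear in the trained weights [3]. For MLPs they argued that the method does not minimize the expected error of the noisy network [4], [5]. In [6] they gave convergence analyses for MLPs with logistic nodes and weight decay. Without decay, their simulations showed a settling error together with diverging weights. We know of no proof of this behavior, for any activation function.

Several other causes of drift and nonconvergence are known. Gradient flow on a ReLU network conserves the difference between the squared outgoing and incoming weights of each node [7], [8]. Finite stochastic steps [9] and sharpness-aware minimization [10] break this law and move the weights toward a balanced scale. Gradient flow itself can diverge while the error approaches an unattained infimum [11]. Straight-through training with rounded outputs fails to settle for almost all targets, which lie off the output grid [12].

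The obstruction found here is different. Multiplicative noise respects the rescaling symmetry of a ReLU node, so a node with $n+2$ weights has only $n+1$ effective unknowns. For a gradient method, the same symmetry makes one of the $n+2$ stationarity equations redundant. For noise injection it does not, and each node has one equation too many.

This count is not a proof. A wide network has far more equations than the data set has parameters, so ordinary transversality does not apply. We resolve this by proving that the equations of one node never have a curve of solutions, using the method of Ax [13].

Our results concern one hidden layer of ReLU nodes.

1) For almost every data set with at least $5n+1$ samples, no nonzero network of any width is stationary (Theorem 1). Almost surely, the algorithm does not converge to a nonzero network (Theorem 2). The noise need not be small.

2) With square-summable steps, convergence of the node functions to limits that are not all zero forces the weights to diverge at an exact square-root rate (Theorem 3). This does occur near nondegenerate minima, and we compute the constant for small noise (Theorem 4).

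3) With weight decay $\alpha\to0$, every nonzero limit has norm of exact order $\alpha^{-1/2}$ (Theorem 5).

Sections II and III describe the model and the algorithms. Section IV treats stationary points, Section V the iterates, and Section VI weight decay. Section VII discusses the hypotheses, including the change from logistic to ReLU nodes.

## II. BACKGROUND

### A. Network Model

Let $n\ge1$ and $q=n+1$. The data set is $\{(x_k,y_k)\}_{k=1}^N$, with $y=(y_1,\dots,y_N)\in\mathbb R^N$. Each $x_k\in\mathbb R^q$ consists of $n$ inputs followed by the constant $1$. The network has $m$ hidden nodes and a linear output:
$$f(x,w)=\sum_{i=1}^m d_i\,\sigma(a_i^Tx),\qquad \sigma(u)=\max(u,0).\tag{1}$$
Here $w_i=(d_i,a_i)\in\mathbb R\times\mathbb R^q$, and the last entry of $a_i$ is the bias. Apart from the activation, this is the model of [6]. We set $\sigma'(0)=0$ and write $\odot$ for the entrywise product.

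Define
$$\varepsilon_i=\operatorname{sgn}d_i,\qquad \theta_i=|d_i|\,a_i,\qquad \Theta=(\theta_1,\dots,\theta_m).$$
Node $i$ computes $\varepsilon_i\sigma(\theta_i^Tx)$. It is called *live* if $\theta_i\ne0$. A network with no live node computes the zero function.

### B. Generic Inputs

Let $R(\theta,x)=(\theta^Tx)^2/\|\theta\odot x\|^2$. We call the inputs *generic* if the following two conditions hold.

**(G1)** No entry of any $x_k$ is zero, and any $q$ of the $x_k$ are linearly independent.

**(G2)** Let $\theta,\theta'\in\mathbb R^q$ be linearly independent, with $\theta$ having at least two nonzero entries. Then at least $q$ of the $N$ numbers $\delta_k=R(\theta,x_k)-R(\theta',x_k)$ are nonzero and occur only once in the list.

The next lemma uses a dimension count in the style of Sontag [14]. For the dimension theory of semialgebraic sets, see [15].

**Lemma 1:** If $N\ge5n+1$, the inputs that are not generic lie in a proper algebraic subset of $\mathbb R^{nN}$.

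**Proof:** This is clear for (G1), so consider inputs with no zero entry. Fix unit vectors $\theta,\theta'$ as in (G2).

The rational function $\delta(x)=R(\theta,x)-R(\theta',x)$ is not constant on the vectors with last entry $1$. Otherwise, by homogeneity, it would be constant on all vectors with no zero entry. The average of $R$ over all sign changes of the entries of $x$ is $1$, so the constant would be $0$. Then $\theta'^Tx=0$ at every $x\in\theta^\perp$ with no zero entry. Such points are dense in $\theta^\perp$, which is not a coordinate hyperplane. This would make $\theta'$ parallel to $\theta$. Hence every level set of $\delta$ has dimension at most $n-1$.

If (G2) fails for this pair, at least $4n+1$ of the $\delta_k$ are zero or occur more than once. At least half of these, hence at least $2n+1$, satisfy $\delta_k\in\{0,\delta_1,\dots,\delta_{k-1}\}$. Given the earlier inputs, each such condition confines $x_k$ to a set of dimension at most $n-1$. The inputs that fail for this pair therefore form a semialgebraic set of dimension at most $nN-2n-1$.

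The pairs form a semialgebraic set of dimension $2n$. So the inputs that fail for some pair form a semialgebraic set of dimension at most $nN-1$. Its Zariski closure has the same dimension. **Q.E.D.**

## III. WEIGHT NOISE INJECTION DURING TRAINING

### A. MWN and MWN-WD Algorithms

At step $t$, draw a sample $(x(t),y(t))$ uniformly from the data set, and a vector $b(t)$ with independent $\mathcal N(0,S)$ entries, where $S>0$. All draws are independent. Put $\tilde w=w+b\odot w$ and $e(t)=y(t)-f(x(t),\tilde w(t))$. The update is
$$w_i(t+1)=w_i(t)+\mu(t)\{e(t)g_i(t)-\alpha w_i(t)\},\qquad 
g_i=\begin{bmatrix}\sigma(\tilde a_i^Tx)\\ \tilde d_i\,\sigma'(\tilde a_i^Tx)\,x\end{bmatrix}.\tag{2}$$
We call this the MWN algorithm if $\alpha=0$ and, following [6], the MWN-WD algorithm if $\alpha>0$. Throughout, the step sizes are deterministic, positive and bounded, and
$$T(t)=\sum_{\tau<t}\mu(\tau)\to\infty .$$
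We write $E_t$ for expectation given everything before the draws of step $t$.

### B. Mean Update

Let $\theta\in\mathbb R^q$ satisfy $\theta\odot x_k\neq0$ for all $k$. Under (G1) this just means $\theta\ne0$. The noisy input $\tilde\theta^Tx_k$ is Gaussian, with mean and standard deviation
$$u_k=\theta^Tx_k,\qquad s_k=\sqrt S\,\|\theta\odot x_k\|.$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\rho_k=u_k/s_k$, $\phi_k=\phi(\rho_k)$ and $\Phi_k=\Phi(\rho_k)$. The mean and variance of $\sigma(\tilde\theta^Tx_k)$ are
$$z_k=u_k\Phi_k+s_k\phi_k,\qquad v_k=u_kz_k+s_k^2\Phi_k-z_k^2>0.\tag{3}$$
They are analytic in $\theta$ and positively homogeneous of degrees one and two. We extend $z=(z_1,\dots,z_N)$ continuously by $z(0)=0$. For $r\in\mathbb R^N$ define
$$A(\theta,r)=\frac1N\sum_k(r_kz_k-v_k),\qquad 
B(\theta,r)=\frac1N\sum_k\{r_k\Phi_k-z_k(1+S-\Phi_k)\}x_k.\tag{4}$$
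For a network $w$, let $r$ be its mean residual, and for each live node define $A_i$ and $B_i$ by
$$r=y-\sum_j\varepsilon_jz(\theta_j),\qquad A_i=A(\theta_i,\varepsilon_ir),\qquad B_i=B(\theta_i,\varepsilon_ir).\tag{5}$$

Let $\beta_i$ be the entry of $b$ that perturbs $d_i$. Then $e=y(t)-\sum_j\varepsilon_j(1+\beta_j)\sigma(\tilde\theta_j^Tx)$. Set
$$\hat A_i=\varepsilon_i\,e\,\sigma(\tilde\theta_i^Tx),\qquad \hat B_i=\varepsilon_i\,e\,(1+\beta_i)\,\sigma'(\tilde a_i^Tx)\,x .$$
If $d_i\neq0$, then $eg_i=(\hat A_i/d_i,\ |d_i|\hat B_i)$. Different nodes receive independent noise. So for a live node, the means of $\hat A_i$ and $\hat B_i$ on sample $k$ are
$$(\varepsilon_ir_k+z_k)z_k-(v_k+z_k^2)\quad\text{and}\quad\{(\varepsilon_ir_k+z_k)\Phi_k-(1+S)z_k\}x_k .$$
Averaging over $k$ gives the exact formulas
$$E_t\hat A_i=A_i,\qquad E_t\hat B_i=B_i,\qquad E_t[eg_i]=(A_i/d_i,\ |d_i|B_i).\tag{6}$$

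We call $w$ a *live stationary point* if it has a live node, and $A_i=0$ and $B_i=0$ at every live node. Nothing is required of the other nodes, where the mean update can be discontinuous.

Finally, let $\Xi(t)=(1+\|b(t)\|)^3$. While $\Theta$ stays in a bounded set, there is a constant $C$ such that
$$|\hat A_i|\le C\|\theta_i\|\Xi,\qquad\|\hat B_i\|\le C\Xi,\qquad\|eg_i\|\le C\|w_i\|\Xi .\tag{7}$$

## IV. NONEXISTENCE OF STATIONARY POINTS

In this section $S>0$ is fixed and the inputs are generic. The stationary states of one node facing the residual $r$ form the set
$$Z(r)=\{\theta\ne0:\ A(\theta,r)=0,\ B(\theta,r)=0\}.$$
We first show that $Z(r)$ is empty for almost every $r$. This does not suffice, because the network chooses its own residual. If one exceptional $Z(r)$ contained a curve, many nodes placed along it might account for an open set of targets. Subsections B and C exclude such curves for every $r$.

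### A. Emptiness of $Z(r)$ for Almost Every $r$

**Lemma 2:** The set $\{r:Z(r)\ne\emptyset\}$ has Lebesgue measure zero.

**Proof:** For fixed $\theta\ne0$, the condition $B=0$ is a linear system in $r$ of rank $q$. Hence $\mathcal M=\{(\theta,r):B=0\}$ is an affine bundle over $\mathbb R^q\setminus\{0\}$. It is a connected analytic manifold of dimension $N$.

Take $\theta=(0,\dots,0,1)$. Then $u_k=1$ and $s_k=\sqrt S$. The values $z_k=z_0$ and $\Phi_k=\Phi_0$ do not depend on $k$, and $z_0>\Phi_0$. The choice $r_k=z_0(1+S-\Phi_0)/\Phi_0$ gives $B=0$ and
$$A=(1+S)z_0^2/\Phi_0-z_0-S\Phi_0>S(z_0-\Phi_0)>0 .$$
So the analytic function $A$ is not identically zero on $\mathcal M$, and its zero set is null in $\mathcal M$. The projection to $r$ is a smooth map between manifolds of equal dimension, so it maps null sets to null sets. **Q.E.D.**

### B. A Transcendence Lemma

The next statement is of Ax–Schanuel type. Its method is due to Ax [13] and is developed for general flat connections in [16]. We give a direct proof of the case we need.

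We use Liouville's theorem that $\Phi$ is not an elementary function [17]. In particular, $u$, $\phi(u)$ and $\Phi(u)$ are algebraically independent over $\mathbb C$.

**Lemma 3:** Let $\theta^1,\dots,\theta^q$ and $\rho_1,\dots,\rho_N$ be germs of holomorphic functions of one variable, with each $\rho_k$ algebraic over $\mathbb C(\theta^1,\dots,\theta^q)$. Put $\phi_k=\phi(\rho_k)$ and $\Phi_k=\Phi(\rho_k)$. Let $\mathcal I$ be a set of $q$ indices such that $\rho_k^2$ and $\rho_k^2-\rho_l^2$ are nonconstant for all $k\in\mathcal I$ and all $l\ne k$. Then some $\Phi_k$ with $k\in\mathcal I$ is transcendental over
$$K_0=\mathbb C\big(\theta^1,\dots,\theta^q,\ \phi_1,\dots,\phi_N,\ (\Phi_l)_{l\notin\mathcal I}\big).$$

**Proof:** Let $K$ be the field of meromorphic germs. Let $\Omega$ be its space of Kähler differentials over $\mathbb C$, with exterior derivative $\mathrm d$. Elements of $K$ are algebraically independent over $\mathbb C$ exactly when their differentials are linearly independent over $K$. If $g$ is algebraic over $\mathbb C(g_1,\dots,g_j)$, then $\mathrm dg$ lies in the $K$-span of $\mathrm dg_1,\dots,\mathrm dg_j$.

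Let $\iota$ be contraction with the ordinary derivative, so that $\iota$ is $K$-linear and $\iota(\mathrm dg)=g'$. Define
$$\omega_k=\frac{\mathrm d\phi_k}{\phi_k}+\rho_k\,\mathrm d\rho_k,\qquad 
\zeta_k=\mathrm d\Phi_k-\phi_k\,\mathrm d\rho_k-\Phi_k\,\omega_k .$$
Direct calculation gives
$$\iota\omega_k=\iota\zeta_k=0,\qquad \mathrm d\omega_k=0,\qquad \mathrm d\zeta_k=\omega_k\wedge\zeta_k.\tag{8}$$
Let $W$ be the $\mathbb C$-span of all the $\omega_k$ and $\zeta_k$. Every $\eta\in W$ satisfies $\iota\eta=0$ and $\iota\,\mathrm d\eta=0$.

*Step 1: A $\mathbb C$-basis of $W$ is linearly independent over $K$.* Otherwise take a shortest relation $\sum g_j\eta_j=0$ among basis elements, with $g_1=1$. Applying $\iota\,\mathrm d$ gives the shorter relation $\sum g_j'\eta_j=0$. So every $g_j$ is constant, a contradiction.

It follows that $\Lambda^2_{\mathbb C}W$ embeds in $\Lambda^2_K\Omega$.

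*Step 2: If $k\in\mathcal I$, then $\omega_k\wedge\zeta_k\ne0$, and $\omega_k\ne\omega_l$ for $l\ne k$.* Since $\rho_k$ is nonconstant, the germs $\rho_k,\phi_k,\Phi_k$ are algebraically independent. This gives the first claim. For the second, put $h=(\rho_k^2-\rho_l^2)/2$. Then $\omega_k-\omega_l=\mathrm d(\exp(-h))/\exp(-h)+\mathrm dh$. This is nonzero, because $h$ and $\exp(-h)$ are algebraically independent when $h$ is nonconstant.

*Step 3: The forms $\zeta_k$, $k\in\mathcal I$, are independent modulo the other generators of $W$.* Let $\mathcal C$ be the space of $c\in\mathbb C^N$ for which $\sum_lc_l\zeta_l$ lies in the $\mathbb C$-span of $\omega_1,\dots,\omega_N$. By (8) and Step 1, each $c\in\mathcal C$ satisfies
$$\sum_lc_l\,\omega_l\wedge\zeta_l=0\quad\text{in }\Lambda^2_{\mathbb C}W.\tag{9}$$
Contracting (9) with a linear functional $\ell:W\to\mathbb C$ gives
$$\sum_lc_l\,\ell(\omega_l)\zeta_l=\sum_lc_l\,\ell(\zeta_l)\omega_l .$$
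Thus $(c_l\,\ell(\omega_l))_l\in\mathcal C$. By iteration, $(c_l\,p(\ell(\omega_l)))_l\in\mathcal C$ for every polynomial $p$.

Fix $k\in\mathcal I$. By Step 2 we can choose $\ell$ with $\ell(\omega_k)\ne\ell(\omega_l)$ for all $l\neq k$. Choose $p$ equal to $1$ at $\ell(\omega_k)$ and $0$ at the other values. Applying (9) to the resulting vector gives $c_k\,\omega_k\wedge\zeta_k=0$, so $c_k=0$.

Hence $\dim W=\dim W_0+q$, where $W_0$ is spanned by all the $\omega_l$ and by the $\zeta_l$ with $l\notin\mathcal I$.

*Step 4: Conclusion.* Let $V$ be the $K$-span of $W_0$ and $\mathrm d\theta^1,\dots,\mathrm d\theta^q$. Then $\dim_KV\le\dim W$. The space $V$ contains every $\mathrm d\rho_l$, hence every $\mathrm d\phi_l$, and hence $\mathrm d\Phi_l$ for $l\notin\mathcal I$.

If the lemma were false, $V$ would also contain $\mathrm d\Phi_k$ for all $k\in\mathcal I$, and therefore all of $W$. By Step 1, $W$ would then span $V$, so $\iota$ would vanish on $V$. But $\iota(\mathrm d\rho_k)=\rho_k'\ne0$ for $k\in\mathcal I$. **Q.E.D.**

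### C. Absence of Curves in $Z(r)$

**Lemma 4:** For every $r\in\mathbb R^N$, every analytic map $\tau\mapsto\theta(\tau)$ from an open interval into $Z(r)$ is constant.

**Proof:** For $\lambda>0$,
$$N\,A(\lambda\theta,r)=\lambda\sum_kr_kz_k(\theta)-\lambda^2\sum_kv_k(\theta).$$
So each ray meets $Z(r)$ at most once, and a nonconstant map must have nonconstant direction. By continuity there are then $\tau_0,\tau_1$ such that $\theta(\tau_0)$ has at least two nonzero entries and $\theta(\tau_1)$ is not parallel to it.

We have $\rho_k^2=R(\theta,x_k)/S$. Condition (G2) therefore supplies a set $\mathcal I$ of $q$ indices such that $\rho_k^2$ and $\rho_k^2-\rho_l^2$ take different values at $\tau_0$ and $\tau_1$, for all $k\in\mathcal I$ and $l\ne k$. By analyticity, their germs at $\tau_0$ are nonconstant. Also $u_k$, $s_k$ and $\rho_k$ are algebraic over the field generated by the entries of $\theta$. So Lemma 3 applies.

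The equation $B=0$ reads $\sum_kP_kx_k=0$, where by (3) and (4)
$$P_k=u_k\Phi_k^2+\{r_k+s_k\phi_k-(1+S)u_k\}\Phi_k-(1+S)s_k\phi_k.\tag{10}$$
For $l\notin\mathcal I$, the germ $P_l$ is algebraic over $K_0$. The vectors $x_k$, $k\in\mathcal I$, form a basis. So each $P_k$ with $k\in\mathcal I$ is a constant linear combination of those $P_l$, and is algebraic over $K_0$ too.

For $k\in\mathcal I$, the germ $u_k$ is nonzero because $\rho_k$ is nonconstant. The quadratic equation (10) then makes $\Phi_k$ algebraic over $K_0$ for every $k\in\mathcal I$. This contradicts Lemma 3. **Q.E.D.**

### D. Networks of Arbitrary Width

**Theorem 1:** Let $S>0$ and let the inputs be generic. There is a null set $\mathcal Y\subset\mathbb R^N$ such that, for $y\notin\mathcal Y$, no network of any width is a live stationary point. In particular, if $N\ge5n+1$, this conclusion holds for Lebesgue-almost every data set.

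**Proof:** Nodes that are not live can be deleted. There are countably many choices of width and signs, so it suffices to fix $m\ge1$ and $\varepsilon_1,\dots,\varepsilon_m\in\{\pm1\}$. Consider
$$\mathcal E=\{(r,\theta_1,\dots,\theta_m):\ \theta_i\in Z(\varepsilon_ir)\text{ for all }i\}.$$
By (5), the targets to be excluded form the image of $\mathcal E$ under the analytic map
$$(r,\Theta)\mapsto r+\sum_i\varepsilon_iz(\theta_i).\tag{11}$$
The set $\mathcal E$ is the zero set of an analytic map on $\mathbb R^N\times(\mathbb R^q\setminus\{0\})^m$. Any such set is a countable union of connected analytic submanifolds [18]. Let $\Gamma$ be one of them, and let $\pi:\Gamma\to\mathbb R^N$ be the projection to $r$.

Take a point where $\pi$ has maximal rank. The rank is constant nearby. If it were less than $\dim\Gamma$, the constant rank theorem would give a nonconstant analytic arc in $\Gamma$ along which $r$ is fixed. Some $\theta_i$ would vary along this arc, contrary to Lemma 4.

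So the rank equals $\dim\Gamma$. It cannot equal $N$, since $\pi(\Gamma)$ would then contain an open set, contrary to Lemma 2. Hence $\dim\Gamma\le N-1$, and the image of $\Gamma$ under (11) is null. The last assertion follows from Lemma 1 and Fubini's theorem. **Q.E.D.**

## V. DIVERGENCE OF THE MWN ALGORITHM

### A. Nonconvergence of $w(t)$

We need a standard averaging fact.

**Lemma 5:** Let $Y(t)$ be determined by the draws up to and including step $t$. Suppose $\|Y(t)\|\le C(t)\Xi(t)$, where $C(t)$ is determined before step $t$. Almost surely, on the event that $C(t)$ is bounded and $E_tY(t)$ has a limit $Y^*$,
$$\frac1{T(t)}\sum_{\tau<t}\mu(\tau)Y(\tau)\to Y^* .$$

**Proof:** Since $\mu$ is bounded, $\sum_t\mu(t)^2/T(t+1)^2<\infty$. For each integer $j$, the partial sums of
$$\sum_t\frac{\mu(t)}{T(t+1)}\,\{Y(t)-E_tY(t)\}\,1_{\{C(t)\le j\}}$$
form an $L^2$-bounded martingale, which converges almost surely. On the stated event, Kronecker's lemma shows that the weighted average of $Y-E_tY$ tends to zero. The weighted average of $E_tY$ tends to $Y^*$. **Q.E.D.**

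**Theorem 2:** Let the inputs be generic, $y\notin\mathcal Y$ and $\alpha=0$. For every width and every initial weight vector, the probability that $w(t)$ converges to a network with a live node is zero.

**Proof:** Suppose $w(t)\to w^*$, and let $i$ be live at $w^*$. The mean update (6) of node $i$ is continuous at $w^*$. By (7) and Lemma 5, its value there is almost surely $\lim\{w_i(t)-w_i(0)\}/T(t)=0$. This holds for every live node, so $w^*$ is a live stationary point, contrary to Theorem 1. **Q.E.D.**

### B. Rate of Divergence

We say that the network *settles* if $\theta_i(t)$ and $\varepsilon_i(t)\theta_i(t)$ converge for every $i$, and at least one limit is nonzero. The function computed by each node then converges, and so does the training error.

**Theorem 3:** In the setting of Theorem 2, suppose also that $\sum_t\mu(t)^2<\infty$. Almost surely, on the event that the network settles, $\|w(t)\|^2/T(t)$ converges to a finite and strictly positive limit.

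**Proof:** Let $\psi(a)=\|a\|a$. Its derivative is $\psi'(a)=\|a\|I+aa^T/\|a\|$, with $\psi'(0)=0$. This derivative is Lipschitz, positively homogeneous of degree one, and invertible for $a\ne0$. On the event considered, $\Theta(t)$ is bounded. Hence (2) and (7) give
$$\begin{aligned}
d_i(t+1)^2&=d_i(t)^2+2\mu\hat A_i+O(\mu^2\Xi^2\|w\|^2),\\
\psi(a_i(t+1))&=\psi(a_i(t))+\mu\,\psi'(\theta_i)\hat B_i+O(\mu^2\Xi^2\|w\|^2).
\end{aligned}\tag{12}$$

Apply Lemma 5 to the terms of first order in $\mu$. If $\theta_i(t)\to0$, their weighted averages tend to zero by (7). If $\theta_i(t)\to\theta_i^*\ne0$, the sign $\varepsilon_i$ is eventually constant. The averages then tend to $2A_i^*$ and $\psi'(\theta_i^*)B_i^*$, where the stars denote (5) at the limiting values.

Since $\|w\|^2=\sum_i(d_i^2+\|\psi(a_i)\|)$, summing (12) gives, for a finite random $C$,
$$\|w(t)\|^2\le C(1+T(t))+C\sum_{\tau<t}\mu(\tau)^2\,\Xi(\tau)^2\,\|w(\tau)\|^2 .$$
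The series $\sum\mu^2\Xi^2$ has finite mean, so it converges almost surely. Gronwall's inequality yields $\|w(t)\|^2=O(1+T(t))$. By Kronecker's lemma, the accumulated remainders in (12) are then $o(T(t))$. Therefore
$$\frac{\|w(t)\|^2}{T(t)}\to\sum_{i:\,\theta_i^*\ne0}\big\{2A_i^*+\|\psi'(\theta_i^*)B_i^*\|\big\}.$$
Each $A_i^*$ is nonnegative, being the limit of $d_i^2/(2T)$. If the sum were zero, all these $A_i^*$ and $B_i^*$ would vanish. The nodes $(d_i,a_i)=(\varepsilon_i,\theta_i^*)$ with $\theta_i^*\neq0$ would then form a live stationary point, contrary to Theorem 1. **Q.E.D.**

### C. Divergence Near a Minimum of the Training Error

We now show that settling does occur. Fix signs $\varepsilon_i\in\{\pm1\}$, and define the noise-free training error and the numbers $\gamma_i$ by
$$L(\Theta)=\frac1{2N}\sum_k\Big(y_k-\sum_i\varepsilon_i\sigma(\theta_i^Tx_k)\Big)^2,$$
$$\gamma_i(\Theta)=\frac1N\sum_{k:\,\theta_i^Tx_k>0}\big\{(\theta_i^Tx_k)^2-\|\theta_i\odot x_k\|^2\big\}.\tag{13}$$
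Thus $\gamma_i$ is the sensitivity of node $i$ to noise in its outgoing weight, minus its sensitivity to noise in its incoming weights. Call $\Theta^\circ$ a *regular minimum* if

(i) $(\theta_i^\circ)^Tx_k\ne0$ for all $i,k$;

(ii) $\nabla L(\Theta^\circ)=0$ and $\nabla^2L(\Theta^\circ)$ is positive definite;

(iii) $\gamma_i^\circ=\gamma_i(\Theta^\circ)\ne0$ for all $i$.

For almost every data set, (iii) follows from (i) and (ii). To see this, fix one of the finitely many activation patterns. Under (ii), each node is active on some sample, and the least squares solution for this pattern is a surjective linear function of $y$. For almost all inputs, (13) is a nonzero quadratic form in $\theta_i$, so it vanishes only for a null set of $y$.

For every $m$ and every $N\ge mq$, conditions (i) and (ii) can be met on a nonempty open set of data sets. Choose $\Theta^\circ$ defining $m$ distinct hyperplanes in input space. The $mq$ entries of the functions $\sigma'((\theta_i^\circ)^Tx)x$ are linearly independent, as one sees by crossing one hyperplane at a time. Choose inputs off the hyperplanes on which they remain independent, and let this network generate the targets. Then (i) and (ii) hold, and such a minimum persists under small changes of the data.

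**Theorem 4:** Let $\alpha=0$, let $\Theta^\circ$ be a regular minimum, and fix initial output weights $d_i(0)$ with signs $\varepsilon_i$. There are a neighborhood $\mathcal U$ of $\Theta^\circ$, a number $S_0>0$, and deterministic quantities
$$\Theta^S=\Theta^\circ+o(1),\qquad \Delta_i^S=S\gamma_i^\circ+o(S)\qquad(S\to0)$$
with the following property. For every $S\in(0,S_0)$ and $\delta>0$ there is $\nu>0$ such that, if $\Theta(0)\in\mathcal U$ and
$$\sum_t\mu(t)^2(1+T(t))^2\le\nu,\tag{14}$$
then with probability at least $1-\delta$ the signs never change, $\Theta(t)\to\Theta^S$, and
$$\frac{\|w_i(t)\|^2}{T(t)}\to2|\Delta_i^S|>0\qquad(i=1,\dots,m).$$
The diverging part of $w_i$ is $d_i$ if $\gamma_i^\circ>0$, and $a_i$ if $\gamma_i^\circ<0$.

Condition (14) holds for $\mu(t)=\mu_0(t+1)^{-p}$ with $3/4<p\le1$ and small $\mu_0$.

**Proof:** Let $I_+$ and $I_-$ be the sets of nodes with $\gamma_i^\circ>0$ and $\gamma_i^\circ<0$. Near $\Theta^\circ$ use coordinates $\chi=(\xi,\eta)$. The vector $\xi$ lists $\theta_i$ for $i\in I_+$ and $\|\theta_i\|$ for $i\in I_-$. The vector $\eta$ lists local coordinates of the directions $\theta_i/\|\theta_i\|$ for $i\in I_-$.

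Let $\mathcal B$ be a small closed ball in these coordinates, centered at $\Theta^\circ$. We take $S,\nu\le1$. The positive constants $c,C$ below do not depend on $S$ or the step sizes, and they remain valid when $\mathcal B$ is shrunk.

*Step 1: Small noise.* On $\mathcal B$ we have $|\rho_k|\ge c/\sqrt S$ at every node. Up to errors that are exponentially small in $1/S$ in the $C^1$ norm,
$$\Phi_k=\sigma'(u_k),\qquad z_k=\sigma(u_k),\qquad v_k=s_k^2\,\sigma'(u_k).\tag{15}$$
Put $\Delta_i=A_i-\theta_i^TB_i$. By (4) and (15), $B_i\to-\nabla_{\theta_i}L$ and $\Delta_i/S\to\gamma_i$ in $C^1(\mathcal B)$ as $S\to0$. We may thus assume that $\Delta_i/(S\gamma_i^\circ)\in[1/2,2]$ on $\mathcal B$. Define
$$F_i=B_i\quad(i\in I_+),\qquad F_i=B_i+\Delta_i\theta_i/\|\theta_i\|^2\quad(i\in I_-).$$
Then $F\to-\nabla L$ in $C^1$. By (ii), for small $S$ the field $F$ has a zero $\Theta^S$, and $\Theta^S\to\Theta^\circ$. Set $\Delta_i^S=\Delta_i(\Theta^S)$, and translate $\chi$ so that $\Theta^S$ is its origin.

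*Step 2: The update in these coordinates.* Let $D_i=d_i^2$ and $Q_i=d_i^2-\|a_i\|^2$. If $\mu|\hat A_i|<D_i$, the sign of $d_i$ is preserved, and (2) gives exactly
$$\begin{aligned}
\theta_i(t+1)&=\theta_i+\mu\,(D_i\hat B_i+\hat A_i\theta_i/D_i)+\mu^2\hat A_i\hat B_i,\\
Q_i(t+1)&=Q_i+2\mu\,(\hat A_i-\theta_i^T\hat B_i)+\mu^2(\hat A_i^2/D_i-D_i\|\hat B_i\|^2).
\end{aligned}\tag{16}$$
The coefficient of $\mu$ in the first line has conditional mean $M_iF_i+J_i$, where
$$M_i=D_iI+\frac{\theta_i\theta_i^T}{D_i},\qquad 
J_i=\begin{cases}\Delta_i\theta_i/D_i,&i\in I_+,\\-D_i\Delta_i\theta_i/\|\theta_i\|^2,&i\in I_-.\end{cases}$$
Put $\lambda=1+ST(t)$. Assume for the moment that
$$c\lambda\le D_i\le C\lambda\quad(i\in I_+),\qquad c\lambda\le1/D_i\le C\lambda\quad(i\in I_-).\tag{17}$$
Let $M=\operatorname{diag}(M_i)$, $P=\partial\chi/\partial\Theta$ and $G=P^{-T}F=(G_\xi,G_\eta)$. The mean velocity in the coordinates $\chi$ is
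$$h=PMP^TG+PJ=\lambda\begin{bmatrix}M'G_\xi\\0\end{bmatrix}+\frac1\lambda M''G+\begin{bmatrix}O(S/\lambda)\\0\end{bmatrix},\tag{18}$$
where $M'$ and $M''$ are symmetric with eigenvalues in $[c,C]$.

Indeed, for $i\in I_-$ the rank-one part of $M_i$ and the vector $J_i$ are radial, so they affect only $\xi$. The part $D_iI$ contributes to $M''/\lambda$. For $i\in I_+$, all eigenvalues of $M_i$ have order $\lambda\ge1$, and we assign a small multiple of $I/\lambda$ to $M''/\lambda$.

*Step 3: A Lyapunov function.* Let $H$ be the Hessian of $L$ at $\Theta^\circ$ in the coordinates $\chi$. Define
$$U=\tfrac12G_\xi^TH_{\xi\xi}^{-1}G_\xi+\tfrac12\eta^T\big(H_{\eta\eta}-H_{\eta\xi}H_{\xi\xi}^{-1}H_{\xi\eta}\big)\eta .$$
If $G$ were exactly $-H\chi$, this would equal $\frac12\chi^TH\chi$. In fact $G(0)=0$ and $\partial G/\partial\chi=-H+o(1)$, where $o(1)$ is uniformly small when $\mathcal B$ and $S$ are small. It follows that
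$$c\|\chi\|^2\le U\le C\|\chi\|^2,\qquad\nabla_\xi U=-G_\xi+o(1)\|G_\xi\|,\qquad\nabla_\chi U=-G+o(1)\|\chi\|.$$
For small $\mathcal B$ and $S$, equation (18) therefore gives
$$(\nabla_\chi U)^Th\le-c\lambda\|G_\xi\|^2-\frac{cU}\lambda+\frac{CS}\lambda\|G_\xi\|\le-\frac{cU}\lambda+\frac{CS^2}{\lambda^3}.\tag{19}$$

Now fix $\mathcal B$. Choose $U_0>0$ so that, for small $S$, the set $\{\Theta\in\mathcal B:U\le U_0\}$ lies in the concentric ball of half the radius. Since $\lambda(t+1)\le2\lambda(t)$, comparison with an integral gives $\sum_t\mu S^2/\lambda^3\le4S$. We can therefore choose $\mathcal U\subset\mathcal B$ and $S_0$ so that, for $S<S_0$,
$$U\le U_0/4\ \text{ on }\mathcal U,\qquad \sum_tC\mu S^2/\lambda^3\le U_0/4.\tag{20}$$

*Step 4: The random iterates.* Fix $S<S_0$. Let $t^*$ be the first time at which one of the following fails:

(a) the signs are unchanged, $\Theta(t)\in\mathcal B$, and $U(\Theta(t))\le U_0$;

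(b) $\big|Q_i(t)-Q_i(0)-2\sum_{\tau<t}\mu(\tau)\Delta_i(\Theta(\tau))\big|\le1$ for all $i$.

For $t<t^*$ we have $cST-C\le\operatorname{sgn}(\gamma_i^\circ)\,Q_i\le C\lambda$. Also $Q_i=D_i-\|\theta_i\|^2/D_i$, and $\|\theta_i\|$ is bounded above and away from zero. These facts imply (17), with constants that depend neither on $S$ nor on the shrinking of $\mathcal B$.

Let $\kappa(t)=\mu(t)\lambda(t)\Xi(t)$. By (14) and Markov's inequality, $\sum_t\kappa^2\le\sqrt\nu$ with probability at least $1-C\sqrt\nu$. On this event, for small $\nu$ and $t<t^*$, (7) gives $\mu|\hat A_i|/D_i\le C\kappa<1$. So (16) applies, and the step, of length at most $C\kappa$, stays inside $\mathcal B$. Taylor's formula and (19) give
$$\begin{aligned}
U(t+1)&\le U(t)-c\mu U(t)/\lambda+C\mu S^2/\lambda^3+Y_0(t)+C_S\kappa^2,\\
Q_i(t+1)&=Q_i(t)+2\mu\Delta_i+Y_i(t)+O(\kappa^2).
\end{aligned}\tag{21}$$
Here $C_S$ may depend on $S$. The variables $Y_0,\dots,Y_m$ are the terms of first order in $\mu$ minus their conditional means, and are set to zero for $t\ge t^*$. They are martingale differences with second moments at most $C_S\mu^2\lambda^2$. Their series converge almost surely. By Doob's inequality, all their partial sums are at most $\nu^{1/4}$ in absolute value, with probability at least $1-C_S\sqrt\nu$.

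Take $\nu$ small. Both events then hold with probability at least $1-\delta$. On their intersection, summing (21) and using (20) shows that (a) and (b) would still hold at a finite $t^*$. Hence $t^*=\infty$.

The last three terms in the first line of (21) form convergent series. So $U(t)$ converges and $\sum_t\mu U/\lambda<\infty$. Since $\sum_t\mu/\lambda=\infty$, the limit is zero, and $\Theta(t)\to\Theta^S$. By (b), $Q_i(t)/T(t)\to2\Delta_i^S$. The remaining claims follow from the sign of $Q_i$ and the identity $\|w_i\|^4=Q_i^2+4\|\theta_i\|^2$. **Q.E.D.**

## VI. LIMITS OF THE MWN-WD ALGORITHM

Weight decay is the remedy recommended in [6]. The next theorem shows that a small decay constant can stop the weights only at a large distance from the origin, unless it sends them to zero.

**Theorem 5:** Let $S>0$ and let the inputs be generic. For almost every $y$ and every width $m$, there are $c,C,\alpha_0>0$ with the following property. If $0<\alpha<\alpha_0$, then almost surely on the event that $w(t)$ converges to some $w^*\ne0$,
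$$c/\alpha\le\|w^*\|^2\le C/\alpha .$$

**Proof:** Apply Lemma 5 as in Theorem 2. If $a_i=0$ at the limit, the mean update of $d_i$ tends to $-\alpha d_i$, so $d_i=0$. In the same way, $d_i=0$ forces $a_i=0$. Thus every nonzero node of $w^*$ is live. By (6), the live nodes satisfy
$$A_i=\alpha d_i^2,\qquad B_i=\alpha\theta_i/d_i^2,\qquad \alpha\|w^*\|^2=\sum_{i\text{ live}}\big(A_i+\|\theta_i\|\|B_i\|\big).\tag{22}$$
Summing the inequalities $A_i\ge0$ gives
$$\sum_{i\text{ live}}\sum_kv_k(\theta_i)\le r^T(y-r)\le\|y\|^2/4 .$$
By homogeneity, $v_k(\theta)\ge c\|\theta\|^2$. So $\Theta$ and $r$ are bounded independently of $\alpha$, and (22) gives the upper bound.

Suppose the lower bound fails for some $y\notin\mathcal Y$. Then there are nonzero solutions of (22) with $\alpha\to0$ and $\alpha\|w^*\|^2\to0$. Pass to a subsequence on which the live nodes and their signs are fixed, and their vectors $\theta_i$ and $\theta_i/\|\theta_i\|$ converge. If some $\theta_i$ had a nonzero limit, (22) would yield a live stationary point. So $\Theta\to0$ and $r\to y$.

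Take a live node $i$, with limiting direction $\theta$. Then $\varepsilon_iA_i/\|\theta_i\|$ and $\varepsilon_iB_i$ tend to
$$A^0=\frac1N\sum_ky_kz_k(\theta),\qquad B^0=\frac1N\sum_ky_k\Phi_k(\theta)x_k .$$
By (22), $B_i$ is parallel to $\theta_i$ and $A_i\|B_i\|/\|\theta_i\|=\alpha^2$. Hence
$$B^0\in\mathbb R\theta,\qquad A^0\,\theta^TB^0=0.\tag{23}$$

The pairs $(\theta,y)$ with $\|\theta\|=1$ and $B^0\in\mathbb R\theta$ form a vector bundle of rank $N-n$ over the $n$-sphere. This is a connected analytic manifold of dimension $N$. The function $A^0\,\theta^TB^0$ is not identically zero on it: take $\theta=(0,\dots,0,1)$ and $y$ with $\sum_ky_kx_k=\theta$. As in Lemma 2, the targets for which (23) has a solution form a null set. Excluding them proves the lower bound. **Q.E.D.**

## VII. DISCUSSIONS

### A. On the Number of Samples

The bound $5n+1$ cannot be replaced by $n$. Let $N\le n$, $m=1$ and $\varepsilon_1=1$. The choice $y_k=(1+S)z_k/\Phi_k$ makes $B_1=0$. Let $x_k$ have ones in positions $k$ and $q$, and zeros elsewhere. Let $\theta^\circ$ have ones in its first $N$ positions, and zeros elsewhere.

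By (15), as $S\to0$ the map $\theta\mapsto(y,NA_1/S)$ converges in $C^1$ near $\theta^\circ$ to
$$\Big((\theta^k+\theta^q)_{k\le N},\ \ 2\theta^q\sum_{k\le N}\theta^k\Big),$$
where superscripts denote entries. This map is a submersion at $\theta^\circ$, with value $(1,\dots,1,0)$. Local surjectivity persists for small $S$ and nearby inputs. So live stationary points exist for an open set of data sets.

### B. On the Objective Function

The natural measure of fault tolerance is the expected error of the noisy network,
$$\frac1{2N}\Big\{\|r\|^2+\sum_{i\text{ live}}\sum_k\big[(1+S)v_k(\theta_i)+Sz_k(\theta_i)^2\big]\Big\}.$$
For each choice of signs, this is continuous and coercive in $\Theta$, so it attains its minimum. If $\sum_ky_k\ne0$, one small node with only a bias improves on the zero network, so every minimizer has a live node. The failure of MWN is therefore not caused by a missing minimizer.

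Multiplying the update $eg$ entrywise by $1+b$ gives an unbiased estimate of the negative gradient of this error. This is the usual reparameterization gradient [19]. Rule (2) omits that factor, and Theorem 1 shows that the omission generically removes every live stationary point.

### C. Logistic Nodes and Deeper Networks

For logistic nodes, the mean update converges in $C^1$ on compact sets to the negative gradient of the training error as $S\to0$. A nondegenerate minimum therefore persists as a stationary point for small $S$ and all nearby data sets. So Theorem 1 has no logistic counterpart, and our theorems do not cover the particular runs reported in [6].

Deeper ReLU networks have one rescaling symmetry per hidden node, so the count of equations and unknowns is the same. Our proof, however, uses the closed form (3), and Theorem 1 remains open at greater depth. For one hidden layer, we have not excluded bounded trajectories that never settle.

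## VIII. CONCLUSION

For ReLU networks with one hidden layer and almost every data set of at least $5n+1$ samples, pure multiplicative weight noise injection cannot converge to a nonzero network. This holds at every width and every noise level. With square-summable steps, a settling network has weights that grow like the square root of the accumulated step size. Near a regular minimum and for small noise, the growth of each node is set by the difference between its outgoing and incoming noise sensitivities. Weight decay replaces this growth, in any run that converges to a nonzero limit, by a norm of order $\alpha^{-1/2}$.
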